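\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\mA}{\mathcal A}
\newcommand{\mB}{\mathcal B}
\newcommand{\mP}{\mathcal P}
\newcommand{\mW}{\mathcal W}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Generic Anti Mode-Collapse in the Dynamics of\\ Mean-Field Transformers with Auxiliary Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Imaizumi, Koyama, Isobe and Hayashi showed that positional encodings and prefix tokens give the mean-field transformer energy maximizers that are not collapsed. We show that the dynamics reaches them. In every dimension and at every inverse temperature $\beta$, each diffuse initial law above an explicit energy level converges to a maximizer, and this level is sharp. Consequently, an open dense set of diffuse laws has a noncollapsed limit. We also prove almost sure convergence to a maximizer after an arbitrarily small smooth random perturbation of any bounded initial density. This holds on the circle for every $\beta$, and in every dimension for $\beta$ below an absolute constant. On the circle, the proof uses a transcendence theorem of Ax to show that every solution converges. The convergence results are new even without auxiliary variables.
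\end{abstract}

\maketitle

\section{Introduction}

A transformer updates its tokens by repeated self-attention. When the layers share their weights, this update is modeled by interacting particles on a sphere, whose mean-field limit is the gradient ascent of an energy \cite{GLPR}. The maximizers of this energy are Dirac measures, so the model predicts \emph{mode collapse}.

Imaizumi, Koyama, Isobe and Hayashi \cite{IKIH} attach a frozen auxiliary variable, such as a position or a prompt, to each token. They call the result the USA-AV model (unnormalized self-attention with auxiliary variables). Their main theorems identify energy maximizers for rotary positional encoding (RoPE), phase fields and prefix tokens, and show that the content law of a maximizer can be spread out. These theorems are static, and the connection with the dynamics is left open there.

This connection is incomplete even without auxiliary variables. Finitely many particles reach a maximizer from almost every initialization \cite{MTG,CRMB,PRY}. The proof uses the \L ojasiewicz inequality and the center-stable manifold theorem. Chen, Lin, Polyanskiy and Rigollet \cite{CLPR} show that the former fails for measures and point out that the latter has no available counterpart. They prove convergence for $L^2$ densities with nonzero mean when $\beta$ is below a bound depending on the density, and they give a smooth counterexample on the circle for large $\beta$. We therefore ask: \textit{At a given temperature, which token distributions converge to a noncollapsed maximizer? Are the exceptions negligible?}

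\subsection{Contributions}
\begin{itemize}
\item \textbf{A sharp criterion in every dimension and at every temperature.} Every diffuse law with energy above
\begin{equation}\label{eq:Estar}
E_*:=\frac{\cosh\beta+\sinh\beta\,\tanh^2\beta}{2\beta}
\end{equation}
converges to a maximizer, exponentially fast under mild regularity. No smaller level works. Convergence to a noncollapsed maximizer is an open dense property in the transport metric (Theorem~\ref{thm:threshold}).
\item \textbf{Almost sure anti-collapse.} If $d=2$, or if $\beta$ is below an absolute constant, the exceptional laws are avoided almost surely under small smooth perturbations. In particular, they are nowhere dense even in the $C^\infty$ topology (Theorem~\ref{thm:as} and Corollary~\ref{cor:dense}).
\item \textbf{A substitute for the \L ojasiewicz inequality.} In every dimension, a finite weighted particle system has finitely many equilibria up to $O(d)$. On the circle, this forces every mean-field solution to converge (Theorem~\ref{thm:finite}).
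\item \textbf{Exact realization by the dynamics.} On the circle, every target law is the generic limit of a suitable model, up to a rotation. This ambiguity is unavoidable (Corollary~\ref{cor:realize}).
\end{itemize}
We do not obtain the almost sure statement when $d\ge3$ and $\beta$ exceeds the absolute constant. There, genericity is proved only in the transport metric.

\subsection{Notation}
Throughout, $d\ge2$, $\beta>0$, and $t$ denotes depth. We write $|\cdot|$ for the Euclidean norm, $P_x:=I-xx^\top$, $\sigma$ for the uniform law on $\Sph$, $W_1$ for the $1$-Wasserstein distance, and $G_\#\nu$ for a pushforward. Gradients and Hessians are those of the sphere. The mean of $\nu\in\mP(\Sph)$ is $m(\nu)$. For $d=2$ we identify the sphere with $\TT:=\R/2\pi\mathbb Z$.

\section{Fixed-Auxiliary Framework}\label{sec:framework}

\subsection{Preparation: the USA-AV model}
Let $(\mA,\rho)$ be a standard Borel probability space, and let $\mP_\rho$ be the set of laws $\mu=\mu^\xi(\mathrm dx)\rho(\mathrm d\xi)$ on $\Sph\times\mA$. The $x$-marginal of $\mu$ is its \emph{content law}. We use the transport metric
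\[
W(\mu,\tilde\mu):=\int W_1(\mu^\xi,\tilde\mu^\xi)\,\rho(\mathrm d\xi).
\]
For a measurable gauge $\Psi:\mA\to O(d)$, the kernel and energy of \cite{IKIH} are
\[
h_\Psi((x,\xi),(y,\xi')):=\beta^{-1}e^{\beta\ip{x}{\Psi(\xi)\Psi(\xi')^\top y}},\qquad
\mathcal E_\Psi[\mu]:=\frac12\iint h_\Psi\dd\mu\dd\mu .
\]
The mean-field equation is $\partial_t\mu_t+\operatorname{div}_x(\mu_t\nabla_x\!\int h_\Psi\dd\mu_t)=0$.

Let $R_\theta$ be the rotation by $\theta$ in a fixed plane. RoPE is the case $\mA=[0,1]$ with Lebesgue measure and $\Psi(\xi)=R_{-\omega\xi}$. Phase fields correspond to $\Psi(\xi)=R_{\psi(\xi)}$, and prefix tokens to a general $\Psi$. Theorems 1, 2 and 4 of \cite{IKIH} show that the laws
\[
\Gamma_u:=\delta_{\Psi(\xi)u}(\mathrm dx)\rho(\mathrm d\xi),\qquad u\in\Sph,
\]
attain the maximal energy $e^\beta/(2\beta)$.

\subsection{The gauge marginal and its energy}
As noted in \cite[Appendix B]{IKIH}, the gauge variable $q:=\Psi(\xi)^\top x$ follows the auxiliary-free dynamics. We call its law $\nu$ the \emph{gauge marginal} of $\mu$. Put
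\[
U_\nu(x):=\beta^{-1}\!\int e^{\beta\ip xy}\nu(\mathrm dy),\qquad E(\nu):=\frac12\int U_\nu\dd\nu=\mathcal E_\Psi[\mu].
\]
The characteristics solve $\dot q=\nabla U_{\nu_t}(q)$ with $\xi$ frozen. Their flow $\Phi_{s,t}$ consists of smooth diffeomorphisms, and $\nu_t=(\Phi_{s,t})_\#\nu_s$. Note that $W(\mu,\Gamma_u)=W_1(\nu,\delta_u)$ and that $\mu\mapsto\nu$ is $1$-Lipschitz.

The map $\nu\mapsto U_\nu$ is Lipschitz from $W_1$ to every $C^\ell$. Hence solutions exist for all real times and depend continuously on $\nu_0$. The dissipation $\frac{\mathrm d}{\mathrm dt}E(\nu_t)=\int|\nabla U_{\nu_t}|^2\dd\nu_t$ is Lipschitz and integrable in $t$, so it tends to zero. Every limit point $\nu_*$ therefore has energy $\lim_tE(\nu_t)$ and is \emph{stationary}, meaning that $\nabla U_{\nu_*}=0$ on its support.

\begin{definition}[Diffuse laws and the basin]
A law $\mu\in\mP_\rho$ is \emph{diffuse} if $\nu$ has no atoms. It is \emph{$\alpha$-regular}, with $\alpha\in(0,1]$, if $\nu(B(x,r))\le Cr^\alpha$ for some $C$ and all balls. The \emph{basin} $\mB$ is the set of diffuse $\mu_0$ such that $W(\mu_t,\Gamma_u)\to0$ for some $u=u(\mu_0)$.
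\end{definition}

Every law with a density with respect to $\sigma\otimes\rho$ is diffuse. It is $\alpha$-regular for some $\alpha$ if the density is in $L^p$ with $p>1$.

\section{Anti-Collapse along the Dynamics}\label{sec:main}

\subsection{A sharp energy threshold}

\begin{theorem}[Dynamic anti-collapse]\label{thm:threshold}
For every $d\ge2$, $\beta>0$ and $\Psi$, the following hold.
\begin{enumerate}
\item[(i)] \emph{Convergence.} Every diffuse $\mu_0$ with $\mathcal E_\Psi[\mu_0]>E_*$ belongs to $\mB$.
\item[(ii)] \emph{Rate.} If $\mu_0\in\mB$ is $\alpha$-regular, then $W(\mu_t,\Gamma_u)\le C\exp(-\alpha e^{-\beta}t/4)$ for some $C=C(\mu_0,\beta,\Psi)$.
\item[(iii)] \emph{Sharpness.} For every $E<E_*$, some $\mu_0\notin\mB$ has energy above $E$ and a gauge marginal with a $C^\infty$ density.
\item[(iv)] \emph{Genericity.} Among diffuse laws with the metric $W$, the set $\mB$ is open and dense, and $u$ is continuous on it. If $\Psi$ is not a.e.\ constant, the laws in $\mB$ whose limiting content law is not a Dirac measure also form an open dense set.
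\end{enumerate}
\end{theorem}

\subsection{Almost sure convergence}
A perturbation that is small in $W$ may concentrate a density near finitely many points. Part (iv) thus leaves room for an open set of smooth densities outside $\mB$. The next theorem addresses this possibility.

Fix smooth tangent fields $e_1,e_2,\dots$ on $\Sph$ whose span is dense among $C^1$ tangent fields. Let $\zeta_j$ be independent and uniform on $[-1,1]$. Let $O$ be an independent random rotation with a density on $SO(d)$. Set
\[
G_\zeta:=\sum_j\zeta_je_j,\qquad \chi(q):=O\exp_q(G_\zeta(q)).
\]
We require $\sum_j\|e_j\|_{C^1}$ to be less than $1$ and so small that $\chi$ is always a $C^1$ diffeomorphism. Let $\mu_0^\chi$ be obtained from $\mu_0$ by applying $\chi$ to the gauge variable. With suitable choices, $\chi$ lies in any prescribed $C^\infty$ neighborhood of the identity.

\begin{theorem}[Almost sure anti-collapse]\label{thm:as}
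There is an absolute constant $\beta_0>0$ with the following property. Assume either that
\begin{enumerate}
\item[(a)] $d=2$, $\beta>0$ is arbitrary, and the gauge marginal of $\mu_0$ has a bounded density; or
\item[(b)] $d\ge2$, $\beta\le\beta_0$, and $\mu_0$ is diffuse.
\end{enumerate}
Then $\mu_0^\chi\in\mB$ almost surely. If $\Psi$ is not a.e.\ constant, the limiting content law is almost surely not a Dirac measure.
\end{theorem}

\begin{corollary}[Genericity in strong topologies]\label{cor:dense}
Let $d=2$ or $\beta\le\beta_0$. The sets in Theorem~\ref{thm:threshold}(iv) are open and dense among the laws in $\mP_\rho$ with a density in $L^p(\sigma\otimes\rho)$, for the $L^p$ norm, $1\le p<\infty$. For RoPE, including $\omega=0$, the same holds for $C^\ell$ densities in the $C^\ell$ topology, $0\le\ell\le\infty$.
\end{corollary}

In particular, counterexamples on the circle like that of \cite{CLPR} are exceptional at every temperature.

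\subsection{Finiteness of equilibria}
The following principle underlies case (a).

\begin{theorem}[Finiteness and convergence]\label{thm:finite}
Let $\beta>0$.
\begin{enumerate}
\item[(i)] For any $d\ge2$ and positive weights $p_1,\dots,p_N$ with sum $1$, the configurations $(x_j)\in(\Sph)^N$ for which $\sum_jp_j\delta_{x_j}$ is stationary form finitely many $O(d)$-orbits.
\item[(ii)] If $d=2$, then $\mu_t$ converges in $W$ for every $\mu_0\in\mP_\rho$. Unless $\nu_0=\sigma$, the limit of $\nu_t$ has finite support.
\end{enumerate}
\end{theorem}

We outline the proofs, which are in Appendices~\ref{app:threshold}--\ref{app:as}. Above $E_*$, the potential $U_{\nu_t}$ has exactly two critical points, and a diffuse law cannot keep mass at the repelling one. This gives Theorem~\ref{thm:threshold}. On the circle, moving mass between clusters costs dissipation. A solution that failed to converge would therefore produce infinitely many equilibria with the same weights, contradicting Theorem~\ref{thm:finite}(i). Finally, each limit with several clusters has an unstable mode. We show that this mode survives its coupling with the mass outside the clusters, which gives Theorem~\ref{thm:as}(a). Case (b) follows from a direct cone estimate.

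\section{Exact Realization with Phase Fields and Fixed Prompts}

In \cite{IKIH}, a target law is realized by $\Gamma_u$ for one chosen $u$. Along the dynamics, $u$ is selected by the input.

\begin{corollary}[Realization by the dynamics]\label{cor:realize}
The following hold for every $\beta>0$.
\begin{enumerate}
\item[(i)] \emph{Construction.} Let $d=2$ and let $\rho$ be nonatomic. For each $\pi\in\mP(\mathbb S^1)$ there is $\Psi:\mA\to SO(2)$ such that, for every $\mu_0\in\mB$, the content law converges to a rotation of $\pi$. In the setting of Theorem~\ref{thm:as}(a), this happens almost surely and exponentially fast.
\item[(ii)] \emph{Obstruction.} For any $d$ and $\Psi$, if one law $\pi$ is the limiting content law for a dense subset of $\mB$, then $\pi=\sigma$.
\end{enumerate}
\end{corollary}

\section{Examples}

\begin{example}[Single-frequency RoPE]
Let $\omega\in2\pi\mathbb Z\setminus\{0\}$. For $d=2$ and every $\beta$, the content law converges exponentially to the uniform law for an open dense set of smooth initial densities. For $d=3$, the generic limit in the sense of Theorem~\ref{thm:threshold}(iv) is uniform on a nondegenerate latitude circle. Exceptions exist. If all tokens start at one point strictly between the equator and a pole, then $\nu_t$ is uniform on a latitude circle that shrinks to the pole, and the limit is collapsed.
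\end{example}

\begin{example}[A condition on the mean]\label{ex:mean}
Every diffuse law with $\beta\le\frac23|m(\nu_0)|^2$ lies in $\mB$. Indeed, Jensen's inequality gives
\[
2\beta E(\nu_0)\ge e^{\beta|m(\nu_0)|^2}\ge e^{\beta^2/2}e^{\beta^2}>\cosh\beta\,(1+\tanh^3\beta)=2\beta E_* .
\]
For $\beta>0$, this recovers the convergence statement of \cite{CLPR} without a density assumption, and with a range of $\beta$ that depends only on the mean.
\end{example}

\section{Conclusion and Future Directions}

The noncollapsed maximizers of the USA-AV model attract generic token distributions, and $E_*$ is the exact energy level above which all diffuse laws converge to maximizers. The main open problem is Theorem~\ref{thm:as} for $d\ge3$ and $\beta>\beta_0$. There, nonuniform stationary laws can have infinite support, and Theorem~\ref{thm:finite}(i) does not apply to them. We also give no bound on the time needed to reach $E_*$, which can be long because of metastability \cite{GKPR}.

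\appendix

\section{Related Work}

\subsection{Auxiliary variables and positional encodings}
The model, the maximizers $\Gamma_u$ and the gauge change are due to \cite{IKIH}. Their kernel rotates values as well as queries and keys. Ye \cite{Ye} studies finitely many tokens with rotations of queries and keys only, where the natural energy need not be monotone. Our results do not cover that model.

\subsection{Long-time behavior of self-attention}
The closest mean-field result is \cite{CLPR}, and Theorem~\ref{thm:threshold}(iii) adapts its two-cluster example. The use of expansion near the antipode goes back to work on $\beta=0$ \cite{BCM,FL}. Concentration for large $\beta$ up to times of order $\log\beta$ is studied in \cite{ABRR}. A threshold involving $\tanh\beta$ also appears in \cite{Pin}, for the stability of opposite clusters with pinned tokens. We use the following finite-particle theorem.

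\medskip\noindent\textbf{Fact A} (\cite{MTG,CRMB} for $d\ge3$; \cite[Corollary 2.4]{PRY} for $d=2$).
\emph{For every $\beta>0$, every $n$, and almost every $(q_1,\dots,q_n)\in(\Sph)^n$, the solution from $\nu_0=\frac1n\sum_i\delta_{q_i}$ satisfies $\max_{i,j}|q_i(t)-q_j(t)|\to0$.}

\subsection{Transcendence and genericity}
Wang \cite{Wang} applied transcendence theory to prove that a homoscedastic Gaussian mixture has finitely many critical points; see \cite{AR,Okuno} for general mixtures. There the centers are fixed, whereas in Theorem~\ref{thm:finite}(i) they are the unknowns. We use the following theorem.

\medskip\noindent\textbf{Fact B} (Ax \cite{Ax}).
\emph{If $u_1,\dots,u_r\in s\mathbb C[[s]]$, $r\ge1$, are linearly independent over $\mathbb Q$, then $\mathbb C(u_1,\dots,u_r,e^{u_1},\dots,e^{u_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.}

\medskip
Lemma~\ref{lem:unstable} is essentially due to Polyanskiy, Rigollet and Yao \cite{PRY}. The formulation of Theorem~\ref{thm:as} follows the idea of prevalence \cite{HSY}, and invariant cones are a classical tool of stable manifold theory.

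\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

\subsection{Two preparatory lemmas}

\begin{lemma}[Two critical points]\label{lem:two}
If $|m(\nu)|>\tanh\beta$, then $U_\nu$ has exactly two critical points.
\end{lemma}

\begin{proof}
This is clear for a Dirac measure, so assume that $\nu$ is not one. Let $x$ be a critical point. For $s\in[0,\beta]$, let $a(s)$ and $\Sigma(s)$ be the mean and covariance of the probability measure proportional to $e^{(\beta-s)\ip xy}\nu(\mathrm dy)$. Then $a(0)=rx$ for some real $r$, $a(\beta)=m:=m(\nu)$, $a'=-\Sigma x$, and $\tr\Sigma=1-|a|^2>0$.

Use the new parameter $\ell=\int_0^s(1-|a|^2)$, with range $[0,L]$. Then $\mathrm da/\mathrm d\ell=-Bx$ with $0\preceq B\preceq I$, so
\[
|\mathrm da/\mathrm d\ell|\le1,\qquad |\mathrm da/\mathrm d\ell+x/2|\le1/2 .
\]
The first bound gives $|a|\ge|m|-(L-\ell)$. If $L\ge|m|$, then
\[
\beta=\int_0^L\frac{\mathrm d\ell}{1-|a|^2}\ge\int_0^{|m|}\frac{\mathrm dv}{1-v^2}>\beta,
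\]
which is absurd. So $L<|m|$. If $r\ge0$, the second bound gives $|m|\le|r-L/2|+L/2\le\max(r,L)$. Thus either $r<0$ or $r\ge|m|>\tanh\beta$.

With $Z:=\beta U_\nu(x)>0$, the Hessian in a unit tangent direction $e$ is
\[
\nabla^2U_\nu(x)[e,e]=Z\bigl(\beta\ip{e}{\Sigma(0)e}-r\bigr).
\]
If $r>\tanh\beta$, then $r/(1-r^2)>\sinh\beta\cosh\beta>\beta$. Since $\ip e{\Sigma(0)e}\le1-r^2$, the point $x$ is a nondegenerate local maximum. If $r<0$, the convex extension of $U_\nu$ to $\R^d$ has gradient $Zrx$ at $x$. Then $U_\nu(x')\ge U_\nu(x)+Zr(\ip x{x'}-1)>U_\nu(x)$ for all other $x'\in\Sph$, so $x$ is the unique global minimum.

The complement of the minimum is therefore the disjoint union of the open basins of the local maxima under gradient ascent. It is connected, so there is only one local maximum.
\end{proof}

When $m(\nu)\ne0$, put $n:=m/|m|$, let $\theta(x)$ be the angle between $x$ and $n$, and set $\Lambda(\nu):=\int\theta^2\dd\nu$.

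\begin{lemma}[Finite drift]\label{lem:drift}
There are $\Lambda_0,C>0$ such that $\Lambda(\nu_0)<\Lambda_0$ implies $\int_0^\infty|\dot n_t|\dd t\le C\Lambda(\nu_0)$.
\end{lemma}

\begin{proof}
Let $b:=\int\theta\sin\theta\dd\nu$. We have $\int P_ny\dd\nu(y)=0$ and $|P_ny|=\sin\theta(y)$. Subtracting $g(n)$ from a Lipschitz function $g$ therefore gives
\begin{equation}\label{eq:center}
\Bigl|\int g(y)P_ny\,\nu(\mathrm dy)\Bigr|\le\operatorname{Lip}(g)\,b .
\end{equation}
While $\Lambda$ is small, $|m|\ge1/2$ and $f(x):=\int e^{\beta\ip xy}\ip yn\,\nu(\mathrm dy)\ge e^{-\beta}/2$. By symmetry,
\[
\dot m=\iint e^{\beta\ip xy}(1-\ip xy)\,y\,\nu(\mathrm dx)\nu(\mathrm dy).
\]
So \eqref{eq:center} gives $|\dot n|=|P_n\dot m|/|m|\le Cb$. It also gives $|\nabla U_\nu(x)-f(x)P_xn|\le Cb$. Hence $\dot\theta\le-\frac12e^{-\beta}\sin\theta+2Cb$ a.e.\ along each characteristic, and
\[
\dot\Lambda\le-e^{-\beta}b+4Cb\sqrt\Lambda\le-\tfrac12e^{-\beta}b
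\]
while $\Lambda\le\Lambda_0$, if $\Lambda_0$ is small. Thus $\Lambda$ stays small, and $\int_0^\infty b\dd t\le2e^\beta\Lambda(\nu_0)$.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
The law $\nu^{p,n}:=(1-p)\delta_n+p\delta_{-n}$ has potential $\phi_p(\ip xn)$, where $\phi_p'(c)=(1-p)e^{\beta c}-pe^{-\beta c}$. Thus
\begin{equation}\label{eq:pair}
\min_{[-1,1]}\phi_p'=\phi_p'(-1)=(1-2p)\cosh\beta-\sinh\beta,\qquad
2\beta E(\nu^{p,n})=\cosh\beta+(1-2p)^2\sinh\beta .
\end{equation}

\textbf{(i) Convergence.} The inequality $e^{\beta c}\le\cosh\beta+c\sinh\beta$ on $[-1,1]$ gives
\[
2\beta E(\nu)\le\cosh\beta+|m(\nu)|^2\sinh\beta .
\]
Hence $|m|>\tanh\beta$ along the solution and at all its limit points. By Lemma~\ref{lem:two}, each limit point is supported on at most two points, and stationarity forces two such points to be antipodal. By \eqref{eq:pair}, all limit points are of the form $\nu^{p,n}$ with one and the same $p$, and $1-2p>\tanh\beta$.

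It follows that $W_1(\nu_t,\nu^{p,n_t})\to0$ and $\|U_{\nu_t}-\phi_p(\ip\cdot{n_t})\|_{C^2}\to0$. Also $\dot n_t\to0$, since the dissipation tends to zero. Put $\kappa:=\phi_p'(-1)/2>0$. Let $C_t^\pm$ be the open caps about $\pm n_t$ of a small fixed radius. There are $T,c>0$ such that, for $t\ge T$,
\[
\nabla^2U_{\nu_t}\succeq\kappa I\ \text{ on }C_t^-,\qquad
\nabla^2U_{\nu_t}\preceq-\kappa I\ \text{ on }C_t^+,
\]
and $\frac{\mathrm d}{\mathrm dt}\ip{q}{n_t}\ge c$ for characteristics outside both caps. So after time $T$, no characteristic enters $C^-$ or leaves $C^+$, and the passage between them takes time at most $2/c$.

The caps are geodesically convex. The distance between two characteristics therefore grows at exponential rate at least $\kappa$ in $C^-$, and decays at rate at least $\kappa$ in $C^+$. The first fact gives
\begin{equation}\label{eq:mass}
\nu_t(C_t^-)\le\sup_x\nu_T\bigl(B(x,\pi e^{-\kappa(t-T)})\bigr).
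\end{equation}
Since $\nu_T$ has no atoms, the right side tends to zero. Thus $p=0$ and $\Lambda(\nu_t)\to0$. By Lemma~\ref{lem:drift}, $n_t$ converges to some $u$, and $\nu_t\to\delta_u$.

\textbf{(ii) Rate.} The energy of a law in $\mB$ eventually exceeds $E_*$, so the argument above applies with $\kappa=e^{-\beta}/2$. Diffeomorphisms preserve $\alpha$-regularity, so \eqref{eq:mass} gives $\nu_{t/2}(C^-_{t/2})\le Ce^{-\alpha\kappa t/2}$. All other characteristics are in $C^+$ from time $t/2+2/c$ on, and are within $Ce^{-\kappa t/2}$ of each other at time $t$. Hence
\[
\int|\nabla U_{\nu_t}|\dd\nu_t\le e^\beta\iint|x-y|\dd\nu_t\dd\nu_t\le Ce^{-\alpha\kappa t/2}.
\]
Integrating this speed bound from $t$ to $\infty$ proves the claim.

\textbf{(iii) Sharpness.} Choose $p$ with $0<1-2p<\tanh\beta$ and $E(\nu^{p,n})>E$. Then $\phi_p'(-1)<0<\phi_p'(1)$, so both poles $\pm n$ are nondegenerate maxima of the potential. Take small caps about the poles. Every law that gives them masses $1-p$ and $p$ has energy above $E$, and its potential is strictly concave on both caps.

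Let $\nu_0$ be such a law, with a smooth density compactly supported in the open caps and invariant under the stabilizer of $n$ in $O(d)$. By symmetry the poles are fixed. By concavity, each characteristic in the support approaches its pole. So the caps keep their masses for all time. Define $\mu_0$ by taking $q\sim\nu_0$ independent of $\xi$.

\textbf{(iv) Genericity.} By (i), a diffuse law is in $\mB$ exactly when its energy exceeds $E_*$ at some finite time. This is an open condition. For $\mu_0\in\mB$, choose $t$ with $\Lambda(\nu_t)$ as small as desired. Lemma~\ref{lem:drift}, applied at time $t$ to this solution and to nearby ones, shows that $u$ is continuous at $\mu_0$.

By Fact~A, any gauge marginal $\nu_0$ is close to an empirical measure whose energy eventually exceeds $E_*$. The same holds for a smooth law $\nu'$ close enough to that empirical measure. Moving the gauge variable along an optimal coupling of $\nu_0$ and $\nu'$ gives $\mu'\in\mB$ with $W(\mu_0,\mu')\le W_1(\nu_0,\nu')$. So $\mB$ is dense.

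The content law of $\Gamma_u$ is a Dirac measure exactly when $u$ belongs to the linear space
\[
Z_\Psi:=\{v\in\R^d:\Psi(\cdot)v\text{ is a.e.\ constant}\}.
\]
This is a proper subspace unless $\Psi$ is a.e.\ constant. Rotating the initial gauge variable by $O$ replaces $u$ by $Ou$. Hence the condition $u\notin Z_\Psi$ is open and dense in $\mB$.
\end{proof}

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

\subsection{Finiteness}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(i)]
The stationary configurations form a compact real-analytic set, and an $O(d)$-orbit is determined by its Gram matrix. Suppose there are infinitely many orbits. Then some stationary configuration is a limit of stationary configurations whose Gram matrices differ from its own. The curve selection lemma for semianalytic sets gives an analytic germ $s\mapsto(x_i(s))$ of stationary configurations along which the functions $c_{ij}:=\beta\ip{x_i}{x_j}$ are not all constant.

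The germs $c_{ij}-c_{ij}(0)$ generate a free abelian group. Let $u_1,\dots,u_r$, $r\ge1$, be a basis, and write $c_{ij}=c_{ij}(0)+\ip{n_{ij}}{u}$. The vectors $n_{ij}$ generate $\mathbb Z^r$. Put $y_l:=e^{u_l}$, and let $L$ be the field of meromorphic germs generated over $\R$ by the $y_l$ and the coordinates of the $x_i$. It contains the $u_l$. It also contains $w_{ij}:=p_ip_je^{c_{ij}}$, which is a positive constant times the monomial $y^{n_{ij}}$. Set $z:=\sum_{i,j}w_{ij}n_{ij}\in L^r$.

Let $D:L\to L$ be any derivation that vanishes on $\R$. From $\ip{x_i}{x_i}=1$ we get $\ip{x_i}{Dx_i}=0$. Stationarity says that $\sum_jw_{ij}x_j$ is an $L$-multiple of $x_i$. Hence
\begin{equation}\label{eq:form}
\ip z{Du}=\sum_{i,j}w_{ij}Dc_{ij}=2\beta\sum_i\Bigl\langle Dx_i,\sum_jw_{ij}x_j\Bigr\rangle=0 .
\end{equation}
For two such derivations, apply $D$ to $\ip z{D'u}=0$ and $D'$ to $\ip z{Du}=0$. Subtract, and use \eqref{eq:form} for the derivation $[D,D']$. This gives
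\[
\ip{Dz}{D'u}-\ip{D'z}{Du}=0 .
\]
The vectors $(Du,Dz)$ thus form an isotropic subspace of $L^{2r}$ for the standard symplectic form, and this subspace has dimension at most $r$.

Next, $Dz=M(Dy_l/y_l)_{l}$ with $M:=\sum_{i,j}w_{ij}n_{ij}n_{ij}^\top$. The matrix $M$ is positive definite at $s=0$, so it is invertible over $L$. Hence the vectors $(Du,Dy)$ also span a space of dimension at most $r$.

By Fact~B, however, some $r+1$ of the elements $u_l,y_l$ are algebraically independent. Complete them to a transcendence basis of $L$ over $\R$. The corresponding partial derivatives extend to derivations of $L$, and they give $r+1$ linearly independent vectors $(Du,Dy)$. This is a contradiction.
\end{proof}

\subsection{Convergence on the circle}
For $d=2$, put $k(\theta):=\beta^{-1}e^{\beta\cos\theta}$. The velocity field is $V_\nu:=U_\nu'=k'*\nu$.

\begin{proof}[Proof of Theorem~\ref{thm:finite}(ii)]
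All Fourier coefficients of $k$ are positive. So $\sigma$ is the unique minimizer of $E$ and the only law with $V_\nu\equiv0$. If $\nu_0=\sigma$, nothing moves. Otherwise no limit point of $\nu_t$ equals $\sigma$.

\textbf{(1) The limit set.} Let $X_0:(0,1)\to[0,2\pi]$ be nondecreasing with law $\nu_0$, and let $X_t:=\Phi_{0,t}\circ X_0$, with the flow lifted to $\R$. Each $X_t$ is nondecreasing with oscillation at most $2\pi$. Since $k'$ is odd, $\int_0^1X_t$ is constant. By Helly's theorem the trajectory is relatively compact in $L^1$. Let $\Omega$ be its set of limit points as $t\to\infty$.

Write $V_X$ for the velocity field of the law of $X$. For $X\in\Omega$, it is a nonzero entire function that vanishes at almost every value of $X$. By compactness of $\Omega$ and Hurwitz's theorem, the number of its real zeros per period is bounded on $\Omega$. So $\Omega$ consists of step functions with a bounded number of steps. Choose $X^*\in\Omega$ with the largest number $N$ of steps. Let it take the values $x_1<\dots<x_N$ on the intervals $I_1,\dots,I_N$.

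\textbf{(2) Nearby limit points.} Suppose $\Omega\ne\{X^*\}$. For every small $r>0$, there are times $s_n<t_n$, with $s_n\to\infty$, such that $X_{s_n}\to X^*$ and $\|X_t-X^*\|_{L^1}\le r$ on $[s_n,t_n]$, with equality at $t_n$. Along a subsequence, $X_{t_n}\to Y\in\Omega$ with $\|Y-X^*\|_{L^1}=r$.

\textbf{(3) The weights do not change.} For $j<N$, choose a nondegenerate compact interval $J_j\subset(x_j,x_{j+1})$ without zeros of $V_{X^*}$. If $r$ is small, then $|V_X|\ge c>0$ on $J_j$ whenever $\|X-X^*\|_{L^1}\le r$. Let $f_j$ be smooth, equal to $0$ to the left of $J_j$ and to $1$ to its right. On $[s_n,t_n]$,
\[
\Bigl|\frac{\mathrm d}{\mathrm dt}\int_0^1f_j(X_t)\Bigr|\le\frac{\|f_j'\|_\infty}{c}\int_0^1V_{X_t}(X_t)^2=\frac{\|f_j'\|_\infty}{c}\,\frac{\mathrm d}{\mathrm dt}E(\nu_t).
\]
Since $E(\nu_t)$ converges, $\int f_j(Y)=\int f_j(X^*)$. The monotone function $Y$ takes no value in $J_j$, because $V_Y$ has no zero there. So $Y$ jumps at the common endpoint of $I_j$ and $I_{j+1}$. By maximality of $N$ it has no other jumps. Thus $Y$ equals a constant $y_j$ on each $I_j$.

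\textbf{(4) Conclusion.} Both $(x_j)$ and $(y_j)$ are stationary for the weights $|I_j|$. By part (i), the differences $y_i-y_j$ lie in a discrete subset of $\R$ that does not depend on $r$. For small $r$ they therefore equal $x_i-x_j$. Since $\int Y=\int X^*$, we get $Y=X^*$, a contradiction. Hence $X_t\to X^*$. So $\Phi_{0,t}$ converges in $L^1(\nu_0)$, and $\mu_t$ converges in $W$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:as} and the corollaries}\label{app:as}

\subsection{Thin sets and cones}

\begin{definition}[Thin set]
A closed set $F\subset\mP(\Sph)$ is \emph{thin at} $\nu_0\in F$ if there are $T\ge0$ and a nonempty open set $\mW$ of $C^1$ tangent fields with the following property. Let $\varepsilon\mapsto\chi_\varepsilon\in C^1(\Sph,\Sph)$ be differentiable at $0$, with $\chi_0=\id$ and derivative in $\mW$. Then, for all small $\varepsilon\ne0$, the solution with $\tilde\nu_T=(\chi_\varepsilon)_\#\nu_T$ satisfies $\tilde\nu_0\notin F$.
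\end{definition}

\begin{lemma}[Thin sets are avoided]\label{lem:null}
Let $F$ be closed and $\nu_0^\zeta:=(\exp G_\zeta)_\#\nu_0$. The set of $\zeta$ such that $\nu_0^\zeta\in F$ and $F$ is thin at $\nu_0^\zeta$ is null.
\end{lemma}

\begin{proof}
The set $F':=\{\zeta:\nu_0^\zeta\in F\}$ is compact. For a nonzero finitely supported rational sequence $z$, let $F'_z$ consist of the $\zeta\in F'$ that are isolated in $F'\cap(\zeta+\mathbb Rz)$. It is Borel, because the condition that $\zeta+\varepsilon z\in F'$ for some $|\varepsilon|\in[1/i,1/j]$ is closed. It meets each line parallel to $z$ in a countable set, so it is null by Fubini's theorem. It remains to show that thinness at $\nu_0^\zeta$ implies $\zeta\in F'_z$ for some $z$.

Consider the equation
\[
\dot X(q)=\int e^{\beta\ip{X(q)}{X(q')}}P_{X(q)}X(q')\,\nu_0(\mathrm dq')
\]
on the Banach manifold $C^1(\Sph,\Sph)$. Its vector field is smooth. Its solutions exist for all real times, since they are the compositions of $X_0$ with the characteristic flow of $(X_0)_\#\nu_0$. So its time-$T$ map is a diffeomorphism. Let $X^G$ be the image of $\exp G$ under this map. Then $X^{G_\zeta}$ is a $C^1$ diffeomorphism of the sphere. Put
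\[
\chi_\varepsilon:=X^{G_\zeta+\varepsilon v}\circ(X^{G_\zeta})^{-1}.
\]
Since $G\mapsto\exp G$ is a chart, $v\mapsto\partial_\varepsilon\chi_\varepsilon|_{\varepsilon=0}$ is a bounded linear automorphism of the space of $C^1$ tangent fields. It therefore sends some $G_z$ into $\mW$. For $v=G_z$ we have $\nu_T^{\zeta+\varepsilon z}=(\chi_\varepsilon)_\#\nu_T^\zeta$, and thinness gives $\zeta\in F'_z$.
\end{proof}

\begin{lemma}[Cone inequality]\label{lem:cone}
Let $0\le\lambda_-<\lambda_+$ and $C>0$. Put
\[
\lambda:=\frac{\lambda_++\lambda_-}2,\qquad c:=\frac{\lambda_+-\lambda_-}{2C},\qquad \eta:=\frac{c\lambda}4 .
\]
Suppose that nonnegative locally Lipschitz functions $a,b,N$ satisfy, a.e.\ on $[T,\infty)$,
\[
\dot a\ge\lambda_+a-\eta N,\qquad \dot b\le\lambda_-b+\eta N,\qquad \dot N\le C(a+b)+\tfrac\lambda2N .
\]
If $Q:=a-b-cN$ is positive at $T$, then $a(t)\ge Q(T)e^{\lambda(t-T)}$.
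\end{lemma}

\begin{proof}
We have $\dot Q\ge(\lambda_+-cC)a-(\lambda_-+cC)b-(2\eta+c\lambda/2)N=\lambda Q$.
\end{proof}

\subsection{The circle at every temperature}
Let $\nu_*=\sum_jp_j\delta_{x_j}$ be a stationary law on $\TT$ with finitely many, and at least two, distinct atoms. Write $U_*,V_*$ for its potential and velocity. The linearized particle system is given by
\[
(Hv)_i:=\sum_jp_jk''(x_i-x_j)(v_i-v_j).
\]
We use the inner product $\sum_jp_jv_jw_j$ and its norm $|\cdot|$. For it, $H$ is symmetric, with quadratic form $\frac12\sum_{i,j}p_ip_jk''(x_i-x_j)(v_i-v_j)^2$. To have the exact weighted statement we need, we include a variant of the argument of \cite{PRY} with a trigonometric test function.

\begin{lemma}[Linear instability]\label{lem:unstable}
The operator $H$ has a positive eigenvalue.
\end{lemma}

\begin{proof}
Suppose $H\preceq0$. The diagonal entries give $-V_*'(x_j)\ge p_je^\beta$. Write $c=\cos\theta$ and $s=\sin\theta$. Then $k''=(\beta s^2-c)e^{\beta c}$ is positive for $\tau<|\theta|\le\pi$, where $\tau\in(0,\pi/2)$ solves $\beta\sin^2\tau=\cos\tau$. If two gaps between consecutive atoms exceeded $\tau$, the quadratic form would be positive at the indicator of the atoms between them. So every atom is an endpoint of a gap $[a,b]$ of length at most $\tau$.

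On such a gap, put
\[
w(x):=\frac{\cos(x-\frac{a+b}2)-\cos\frac{b-a}2}{\sin\frac{b-a}2}\in[0,\tan\tfrac\tau4].
\]
The function $w''+w$ is constant, and $V_*(a)=V_*(b)=0$. Integration by parts gives $\int_a^bw\,(V_*'''+V_*')=V_*'(a)+V_*'(b)$. Summing over these gaps, we get
\begin{equation}\label{eq:gap}
e^\beta\le\tan\frac\tau4\int_\TT(g')_-,\qquad g:=k'''+k'=\beta s(3c-\beta s^2)e^{\beta c}.
\end{equation}

On $(0,\pi)$ the variable $z:=c/s^2$ is strictly monotone, and
\[
\frac{g'}{\beta s^4e^{\beta c}}=3z^2-\tfrac32\bigl(1+\sqrt{1+4z^2}\bigr)-6\beta z+\beta^2
\]
is strictly convex in $z$. So the odd function $g$ has at most two critical points in $(0,\pi)$. Consequently $\int_\TT(g')_-=2\max_{[0,\pi]}g+2\max_{[0,\pi]}(-g)$.

With $x:=2\sqrt\beta\sin\frac\theta2$ and $y:=\cos\frac\theta2\in[0,1]$, we have
\[
\frac g{\sqrt\beta\,e^\beta}=xe^{-x^2/2}\,y\bigl((6-x^2)y^2-3\bigr).
\]
This is at most $x(3-x^2)_+e^{-x^2/2}$, whose maximum, at $x^2=3-\sqrt6$, is less than $1.4$. For $x^2\le5$, its negative is at most $2xe^{-x^2/2}/\sqrt{6-x^2}$, whose maximum, at $x^2=3-\sqrt3$, is less than $0.6$. For $x^2\ge5$, its negative is at most $x(x^2-3)e^{-x^2/2}$, whose maximum, at $x^2=3+\sqrt6$, is less than $0.4$. Thus $\int_\TT(g')_-<4\sqrt\beta\,e^\beta$. Finally,
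\[
4\tan\frac\tau4\le2\tan\frac\tau2=\frac{2\sin\tau}{1+\cos\tau}\le\frac{\sin\tau}{\sqrt{\cos\tau}}=\beta^{-1/2}.
\]
These two bounds contradict \eqref{eq:gap}.
\end{proof}

A law close to $\nu_*$ may carry mass near repelling zeros of $V_*$, where characteristics can separate faster than any mode of $H$ grows. The next lemma shows that this mass cannot cancel the instability.

\begin{lemma}[Nonlinear instability]\label{lem:escape}
There is $r=r(\nu_*)>0$ such that, for every $T_0\ge0$, the closed set
\[
F(\nu_*,T_0):=\{\nu_0:\ W_1(\nu_t,\nu_*)\le r\text{ for all }t\ge T_0\}
\]
is thin at each of its elements that has a bounded density.
\end{lemma}

\begin{proof}
In this proof, $\|\cdot\|$ is the $C^1(\TT)$ norm and $\hat g:=(g(x_j))_j$, so that $|\hat g|\le\|g\|$. Put
\[
A:=\operatorname{diag}(V_*'(x_j)),\qquad Kv:=-\sum_jp_jv_jk''(\cdot-x_j).
\]
Then $Hv=Av+\widehat{Kv}$. Split $v=v_++v_-$ along the positive and nonpositive spectral subspaces of $H$. In Lemma~\ref{lem:cone}, let $\lambda_+$ be the least positive eigenvalue and $\lambda_-=0$. Take $C\ge\|K\|$ so large that
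\[
\mW:=\{\psi:\ |\hat\psi_+|-|\hat\psi_-|>2c\|\psi\|\}
\]
is nonempty. This fixes $\lambda$, $c<1$ and $\eta$. Put $\gamma:=\lambda/8$. The radius $r$ is chosen last, depending only on these data. Let $\nu_0\in F(\nu_*,T_0)$ have a bounded density, and let $\Phi$ be its flow.

\textbf{Step 1: Repelling zeros.} Let $J$ and $J'$ be unions of small disjoint closed arcs centered at the zeros of $V_*$ where $V_*'>0$. We take $J\subset\operatorname{int}J'$ and $V_*'>0$ on $J'$. If $r$ is small and $W_1(\nu,\nu_*)\le r$, then $V_\nu$ points strictly out of $J$ and $J'$ at their endpoints, and $V_\nu'$ has a uniform positive lower bound on $J'$.

So, for any solution in $F(\nu_*,T_0)$, characteristics cannot enter $J$ or $J'$ after time $T_0$, and the supremum of the density on each of these sets decreases exponentially. Fix $T\ge T_0$ such that $\nu_T$ has Lebesgue density at most $1$ on $J'$. If some $V_*'(x_j)$ were positive, then for small $r$ we would have $\nu_t(J)\ge p_j/2$ for all $t\ge T_0$, contradicting this decay. So we may assume $A\preceq0$.

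\textbf{Step 2: Slow expansion on average.} On the closure of $\TT\setminus J$, every zero of $V_*$ has $V_*'\le0$. By compactness, $V_*'\le\gamma/2+MV_*^2$ there, for some $M$. Along a characteristic, $\frac{\mathrm d}{\mathrm dt}U_*=V_*V_{\nu_t}\ge V_*^2-O(r)$. For small $r$, $y\notin J$ and $T\le s\le t$, we obtain
\[
\log\Phi_{s,t}'(y)=\int_s^tV_{\nu_{t'}}'(\Phi_{s,t'}y)\dd t'\le\gamma(t-s)+M\operatorname{osc}U_* .
\]
Call a law $\varpi$ \emph{admissible} if $W_1(\varpi,\nu_*)\le2r$ and its density is at most $2$ on $J$. Since $\int_\TT\Phi_{s,t}'=2\pi$, every admissible law satisfies
\begin{equation}\label{eq:slow}
\int\Phi_{s,t}'\dd\varpi\le4\pi+e^{M\operatorname{osc}U_*}e^{\gamma(t-s)}.
\end{equation}

\textbf{Step 3: The memory kernel.} Define
\[
(\mathcal R^\varpi_{s,t}g)(x):=-\int k''(x-\Phi_{s,t}y)\,\Phi_{s,t}'(y)\,g(y)\,\varpi(\mathrm dy).
\]
We claim that, if $r$ is small, then for all admissible $\varpi$ and $T\le s\le t$,
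\begin{equation}\label{eq:kernel}
\|\mathcal R^\varpi_{s,t}g-Ke^{A(t-s)}\hat g\|\le\eta\,e^{2\gamma(t-s)}\|g\| .
\end{equation}
By \eqref{eq:slow} and $A\preceq0$, the left side is at most $C_1e^{\gamma(t-s)}\|g\|$, with $C_1$ independent of $r$. This proves the claim for $t-s\ge S$, where $S$ is fixed by $C_1e^{-\gamma S}\le\eta$.

For $t-s\le S$, the map $\Phi_{s,t}$ is $O(r)$-close in $C^1$ to the time-$(t-s)$ flow of $V_*$. That flow fixes $x_j$ with derivative $e^{V_*'(x_j)(t-s)}$. Replacing first $\Phi$ by that flow, and then $\varpi$ by $\nu_*$, turns $\mathcal R^\varpi_{s,t}g$ into $Ke^{A(t-s)}\hat g$ at a cost of at most $C_Sr\|g\|$. This proves \eqref{eq:kernel}.

\textbf{Step 4: Escape.} Write $\chi_\varepsilon=\id+w$, where $w=\varepsilon\psi+o(\varepsilon)$ in $C^1$ and $\psi\in\mW$. Suppose that $\varepsilon\ne0$ is small and that $\tilde\nu_0\in F(\nu_*,T_0)$. The laws $\varpi_\theta:=(\id+\theta w)_\#\nu_T$, $\theta\in[0,1]$, are admissible. By Step 1, so is $\tilde\nu_s$ for every $s\ge T$.

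Put $g_t:=V_{\tilde\nu_t}-V_{\nu_t}$. Differentiate $\int k'(x-\Phi_{T,t}y)\,\varpi_\theta(\mathrm dy)$ in $\theta$, and $\int k'(x-\Phi_{s,t}y)\,\tilde\nu_s(\mathrm dy)$ in $s$, using $\partial_s\Phi_{s,t}=-\Phi_{s,t}'V_{\nu_s}$. This gives the exact identity
\begin{equation}\label{eq:duhamel}
g_t=\int_0^1\mathcal R^{\varpi_\theta}_{T,t}\bigl[w\circ(\id+\theta w)^{-1}\bigr]\dd\theta+\int_T^t\mathcal R^{\tilde\nu_s}_{s,t}g_s\dd s .
\end{equation}
The function in brackets is $\varepsilon\psi+o(\varepsilon)$ in $C^1$, uniformly in $\theta$. Define
\begin{align*}
v(t)&:=\varepsilon e^{A(t-T)}\hat\psi+\int_T^te^{A(t-s)}\hat g_s\dd s,\\
N(t)&:=2|\varepsilon|\,\|\psi\|e^{2\gamma(t-T)}+\int_T^te^{2\gamma(t-s)}\|g_s\|\dd s .
\end{align*}
For small $\varepsilon$, \eqref{eq:kernel} and \eqref{eq:duhamel} give $\|g_t-Kv(t)\|\le\eta N(t)$ for all $t\ge T$. Since $\dot v=Av+\hat g_t$ and $\dot N=2\gamma N+\|g_t\|$, we get
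\[
|\dot v-Hv|\le\eta N,\qquad \dot N\le C|v|+(2\gamma+\eta)N\le C|v|+\tfrac\lambda2N .
\]
Lemma~\ref{lem:cone} applies with $a=|v_+|$ and $b=|v_-|$, and $Q(T)>0$ because $\psi\in\mW$. So $|v|$ grows exponentially. But $g_t$ is bounded and $A\preceq0$, so $|v|$ grows at most linearly. This is a contradiction.
\end{proof}

\subsection{Every dimension at high temperature}

\begin{lemma}[Thinness below the threshold]\label{lem:high}
There is an absolute constant $\beta_0>0$ such that, for $\beta\le\beta_0$, the closed set $F:=\{\nu_0:E(\nu_t)\le E_*\text{ for all }t\ge0\}$ is thin at each of its elements.
\end{lemma}

\begin{proof}
All implied constants are absolute, and $\beta\le1$. Put $S:=\int yy^\top\dd\nu$. Then $\tr S=1$ and $\|S\|_{\rm op}^2\le\tr S^2\le\|S\|_{\rm op}$. All the moments $\iint\ip xy^j\dd\nu\dd\nu$ lie in $[0,1]$, so
\begin{equation}\label{eq:expand}
0\le2\beta E(\nu)-1-\beta|m|^2-\tfrac12\beta^2\tr S^2\le\beta^3 .
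\end{equation}
Since $2\beta E_*\le1+2\beta^2$, we have $|m|^2\le2\beta$ along all solutions starting in $F$. Moreover,
\begin{equation}\label{eq:field}
\nabla U_\nu(x)=P_xm+\int(e^{\beta\ip xy}-1)P_xy\,\nu(\mathrm dy),
\end{equation}
where the integrand and its Lipschitz constant in $(x,y)$ are $O(\beta)$.

\textbf{(1) A spectral gap.} Let $\nu_0\in F$. Suppose first that some limit point has $\|S\|_{\rm op}\le0.6$. Integrating \eqref{eq:field} at this stationary law gives $(I-S)m=O(\beta)$, so $m=O(\beta)$ there. Its energy is at least $E(\nu_t)$. So \eqref{eq:expand} gives $\tr S_t^2\le0.6+O(\beta)$, and hence $\|S_t\|_{\rm op}\le0.8$ for all $t$ if $\beta_0$ is small. In this case put $T:=0$, $\Pi_t:=I$ and $(\lambda_-,\lambda_+):=(0,0.2)$.

Otherwise there is $T$ such that $\|S_t\|_{\rm op}>0.6$ for $t\ge T$. The remaining eigenvalues are then below $0.4$. Let $\Pi_t$ project onto their eigenspaces, and put $(\lambda_-,\lambda_+):=(0.4,0.6)$. By \eqref{eq:field}, $\dot S_t=O(\sqrt\beta)$, so the gap gives $\dot\Pi_t=O(\sqrt\beta)$.

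In both cases, $I-S_t$ is at least $\lambda_+$ on the range of $\Pi_t$ and at most $\lambda_-$ on its kernel.

\textbf{(2) Escape.} Suppose $\tilde\nu_T=(\chi_\varepsilon)_\#\nu_T$ and $\tilde\nu_0\in F$. Let $X_t,Y_t$ be random characteristics of the two solutions, with $X_T\sim\nu_T$ and $Y_T=\chi_\varepsilon(X_T)$. Put $w:=Y-X$, $\bar w:=\mathbb Ew$ and $N:=\|w\|_{L^2}$. By \eqref{eq:field} and $|m(\tilde\nu_t)|^2\le2\beta$,
\[
\|\dot w-P_X\bar w\|_{L^2}=O(\sqrt\beta)N,\qquad |\dot{\bar w}-(I-S_t)\bar w|=O(\sqrt\beta)N .
\]
If $\beta_0$ is small, Lemma~\ref{lem:cone} applies with $a=|\Pi\bar w|$, $b=|(I-\Pi)\bar w|$, $C=1$ and $c=0.1$. Since $a\le2$, we must have $Q(T)\le0$.

Now $Q(T)$ is a continuous, absolutely homogeneous function of $w_T=\varepsilon\psi(X_T)+o(\varepsilon)$, where $\psi$ is the derivative of $\chi_\varepsilon$ at $0$. So it suffices to let $\mW$ be the open set of $\psi$ for which this function is positive at $\psi(X_T)$, and to check that $\mW$ is nonempty. Let $e$ be a unit eigenvector of $S_T$ for its least eigenvalue $s\le1/2$. Then $\psi(x)=P_xe$ gives $a=1-s\ge1/2$, $b=0$ and $N\le1$, so $\psi\in\mW$.
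\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:as}]
Membership in $\mB$ does not depend on $O$, so consider the atomless law $\nu_0^\zeta$.

In case (b), if $\mu_0^\chi\notin\mB$, then $\nu_0^\zeta$ lies in the set $F$ of Lemma~\ref{lem:high}, by Theorem~\ref{thm:threshold}(i). This has probability zero by Lemma~\ref{lem:null}.

In case (a), $\nu_0^\zeta$ has a bounded density. Consider the open balls $B(\nu_*,r(\nu_*))$ of Lemma~\ref{lem:escape}. Countably many of them cover all finitely supported stationary laws that are not Dirac measures. Suppose $\mu_0^\chi\notin\mB$. By Theorem~\ref{thm:finite}(ii), either $\nu_0^\zeta=\sigma$, or $\nu_0^\zeta\in F(\nu_*,T_0)$ for one of the countably many centers and an integer $T_0$. The latter sets are thin at $\nu_0^\zeta$. The set $\{\sigma\}$ is also thin, with $T=0$, because a field $\psi$ with $\int\psi\dd\sigma\ne0$ in $\R^2$ changes the mean. Lemma~\ref{lem:null} and a countable union give probability zero.

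Finally, conditionally on $\zeta$, the limit direction is $O$ applied to a fixed unit vector. Its law is absolutely continuous, so it almost surely avoids the subspace $Z_\Psi$ whenever that subspace is proper.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
These topologies are stronger than that of $W$, so openness follows from Theorem~\ref{thm:threshold}(iv). Bounded densities are dense in each space. In $L^p$, one truncates and spreads the lost mass uniformly in $x$. A bounded density has a gauge marginal with a bounded density. Also, $\mu_0^\chi\to\mu_0$ in the given topology as $\chi\to\id$ in $C^\infty$. For $C^\ell$, this uses the smoothness of the RoPE gauge. Density now follows from Theorem~\ref{thm:as}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:realize}]
\textbf{(i)} As in \cite{IKIH}, choose a measurable angle $\psi:\mA\to\TT$ with $\psi_\#\rho=\pi$, and put $\Psi:=R_\psi$. Planar rotations commute, so the content law of every $\Gamma_u$ is a rotation of $\pi$. Apply Theorem~\ref{thm:as}(a) and Theorem~\ref{thm:threshold}(ii).

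\textbf{(ii)} The map $u:\mB\to\Sph$ is continuous. It is onto by rotation equivariance. Hence $(\Psi(\cdot)u)_\#\rho=\pi$ for every $u\in\Sph$. Averaging over $u\sim\sigma$ gives $\pi=\sigma$.
\end{proof}

\end{document}
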